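# The Oracle Property of Composite Expectile Regression with Gene-environment Interaction at the Optimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite expectile regression combines $L$ expectile levels in one loss. For hierarchical gene-environment models with $s$ nonzero effects, its oracle property has been stated for fixed $L$ and effects much larger than $\sqrt{s/n}$. We prove a nonasymptotic oracle theorem for every $L$, including $L=\infty$. For symmetric sub-Gaussian errors and $L$ at least the square root of the model size, main effects of order $\sqrt{\log p/n}$ and interactions of order $\sqrt{\log(qs_1)/n}$ suffice. Here $p$, $q$ and $s_1$ count the genes, environmental factors and active genes. Both orders are optimal. The errors may be discrete and heteroscedastic, $s$ may be proportional to $n$, and the leverages are unrestricted. Smaller $L$ and asymmetric errors each add an explicit term, and examples show that neither term can be dropped in general. We also give an algorithm that returns the oracle estimator.

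## 1 Introduction

Least squares coefficients and residuals are linear in the errors. With sub-Gaussian errors, heteroscedastic or not, they therefore have Gaussian tails however many effects are fitted. This is why least squares with the minimax concave penalty (MCP) has the oracle property for signals of order $\sqrt{\log p/n}$ (C.-H. Zhang, 2010). Losses designed for heterogeneous data give up linearity, and their oracle theorems usually pay a power of the sparsity $s$.

Expectile regression (Newey and Powell, 1987) uses such a loss. Following the composite quantile method of Zou and Yuan (2008), Lin, Huang and Ma (2022) proposed composite expectile regression (CER) for gene-environment (G-E) interaction analysis. Their main result says that the oracle estimator converges at rate $\sqrt{s/n}$ and is a strict local minimizer of the penalized objective. It assumes a fixed number $L$ of levels, i.i.d. sub-Gaussian errors, $\log p=O(n^a)$ with $a<1/2$, and tuning parameters and signals much larger than $\sqrt{s/n}$. It builds on the least squares G-E analysis of Wu, Zhang and Ma (2020).

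Related results have similar restrictions. For one expectile level and a fixed design, Gu and Zou (2016) need signals of order at least $\sqrt{s/n}$. For random designs, Man, Tan, Wang and Zhou (2024) obtain the oracle rate under weaker signals, but not equality with the oracle estimator. Atanane, Mkhadri and Oualkacha (2026) obtain Lasso rates for a hybrid loss. Loh (2017) proves equality at signal strength $\sqrt{\log p/n}$ for smooth M-estimators, with a random design and $s^2\lesssim n$. Fixed-design theory for individual coefficients assumes small leverages (Mammen, 1989), or errors that are smooth functions of normal variables together with further design conditions (Lei, Bickel and El Karoui, 2018). Separate optimal signal levels for groups and their members are known for least squares (Liu, Li, Zhang and Yin, 2025).

We show that, for symmetric errors and large $L$, CER has the oracle property at the least squares signal levels. To our knowledge, no earlier oracle theorem for a nonquadratic loss reaches these levels on every well-conditioned design, with $s$ proportional to $n$ and no smoothness of the error law. The proof has three ingredients:

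- Averaging over all levels makes the Hessian of the empirical loss Lipschitz.
- A differential inequality then bounds the joint effect of all changes to a single observation, whatever the leverages.
- A concentration inequality (Lemma 2) turns this bound into dimension-free Gaussian tails.

Section 2 defines the estimator. Section 3 proves estimation and selection consistency and examines sharpness. Section 4 gives the algorithm, and Section 5 concludes. Three lemmas are proved in the Appendix.

## 2 Methods

### 2.1 Expectile regression

Let $Z\in\mathbb R^{n\times q}$ and $X\in\mathbb R^{n\times p}$ be deterministic E and G measurements, and put $M^{(k)}_{ij}=Z_{ik}X_{ij}$. The model is
$$Y=b\mathbf 1+Z\alpha+X\beta+\sum_{k=1}^qM^{(k)}\eta_k+\epsilon,\qquad \eta_k=\beta\odot\gamma_k ,$$
where $\odot$ is the entrywise product. The factorization, which goes back to Choi, Li and Zhu (2010), allows a gene to interact only if it has a main effect. Intercepts are unpenalized, so we center all columns after forming the products.

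The expectile loss at level $\tau\in(0,1)$ is $\ell_\tau(y)=\frac12|\tau-1\{y<0\}|y^2$. For $x\in\mathbb R^n$, let $b_\tau(x)$ minimize $\sum_i\ell_\tau(x_i-b)$. For nonconstant $x$, the first-order condition reads $G_x(b_\tau(x))=\tau$ (Jones, 1994), where
$$G_x(y)=\frac{n^{-1}\sum_i(y-x_i)_+}{m_x(y)},\qquad m_x(y)=\frac1n\sum_i|y-x_i| .$$

### 2.2 Composite expectile regression

Let $\pi_L$ be uniform on $\{l/(L+1):1\le l\le L\}$, and let $\pi_\infty$ be uniform on $(0,1)$. Minimizing over one intercept per level gives the convex loss
$$R_L(x)=\int\sum_i\ell_\tau\big(x_i-b_\tau(x)\big)\,\pi_L(d\tau).$$
Its gradient $\Psi_L$ has entries
$$\Psi_{L,i}(x)=\psi_x(x_i),\qquad \psi_x(y)=\int\ell_\tau'\big(y-b_\tau(x)\big)\,\pi_L(d\tau).\tag{1}$$
The map $\Psi_L$ is odd, permutation equivariant and unchanged by adding a constant to $x$. Its entries sum to zero.

With $\theta=(\alpha,\beta,\gamma)$ and the MCP $\rho(y;\lambda,r)=\int_0^y(\lambda-z/r)_+dz$, $r>0$, the objective is
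$$Q(\theta)=\frac1nR_L\Big(Y-Z\alpha-X\beta-\sum_kM^{(k)}(\beta\odot\gamma_k)\Big)+\sum_j\rho(|\beta_j|;\lambda_1,r)+\sum_{k,j}\rho(|\gamma_{kj}|;\lambda_2,r).$$
Lin, Huang and Ma sum over the levels instead of averaging. This only relabels the tuning parameters, since $\rho(\cdot\,;\lambda,r)/L=\rho(\cdot\,;\lambda/L,rL)$. The optimal intercepts are unique, so a strict local minimizer of $Q$ gives one of their objective.

## 3 Statistical analysis

A superscript $0$ marks true values. Put
$$\mathcal A_1=\{j:\beta^0_j\ne0\},\quad \mathcal A_2=\{(k,j):\eta^0_{kj}\ne0\},\quad s_1=|\mathcal A_1|\ge1,\quad s=s_1+|\mathcal A_2|,\quad d=q+s .$$
Let $D\in\mathbb R^{n\times d}$ consist of $Z$ and the active columns, with coefficient vector $\vartheta=(\alpha,\beta_{\mathcal A_1},\eta_{\mathcal A_2})$. The oracle estimator is $\hat\vartheta=\arg\min_\vartheta R_L(Y-D\vartheta)$.

Let $P$ project onto the column space $V$ of $D$. The leverages $h_i=P_{ii}+1/n\le1$ sum to $d+1$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{\rm sG}$ for the sub-Gaussian norm, and $e_i$ for coordinate vectors.

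We impose the following conditions, for some $c_0\in(0,1)$.

1. The errors are independent with mean zero, $E\exp(\epsilon_i^2/\sigma^2)\le2$ and $E|\epsilon_i|\ge c_0\sigma$. Either **(S)** each error is symmetric, or **(I)** the errors are identically distributed.
2. We have $d+1\le(1-c_0)n$ and $\lambda_{\min}(D^TD/n)\ge c_0$. Every column, active or not, has norm at most $\sqrt n/c_0$.

Case (I) is the error assumption of Lin, Huang and Ma, while case (S) permits heteroscedasticity. Condition 2 is the counterpart of their eigenvalue condition. We assume nothing about $p$, the leverages, or the correlation between active and inactive columns. Constants $C,c>0$ depend only on $c_0$.

For $t\ge1$, define
$$\kappa=\begin{cases}\sqrt d/L&\text{under (S)},\\ \sqrt d/L+\|h\|&\text{under (I)},\end{cases}\qquad \Lambda(N)=C\sigma\,\frac{\sqrt{\log N}+(1+\kappa)\sqrt t}{\sqrt n}.$$

We first treat estimation with the sparsity structure known.

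**Theorem 1.** *Assume Conditions 1 and 2, and let $1\le L\le\infty$. Fix unit vectors $v_1,\dots,v_N\in\mathbb R^d$ and vectors $a_1,\dots,a_N\in\mathbb R^n$ of norm at most $\sqrt n/c_0$. For $C$ large enough, with probability at least $1-e^{-t}$,*
$$\|\hat\vartheta-\vartheta^0\|\le C\sigma\sqrt{(d+t)/n},\tag{2}$$
$$\max_{m\le N}|v_m^T(\hat\vartheta-\vartheta^0)|\le\Lambda(N),\qquad \max_{m\le N}\frac1n|a_m^T\Psi_L(Y-D\hat\vartheta)|\le\Lambda(N).\tag{3}$$

The proof uses three lemmas.

**Lemma 1.** *There are symmetric matrices $H_L(x)=W_L(x)-B_L(x)$, with $W_L$ diagonal and its diagonal entries in $[1/4,1]$, having the following properties.*

*(a) $\Psi_L(x+v)-\Psi_L(x)=\int_0^1H_L(x+zv)v\,dz$. Moreover $0\preceq H_L\preceq I$, $\|B_Le_i\|\le C/\sqrt n$, and $v^TH_Lv\ge\|v\|^2/4$ for $v\perp\mathbf 1$.*

*(b) $\|H_L(x)-H_\infty(x)\|+\|W_L(x)-W_\infty(x)\|\le C/L$.*

*(c) If the functions $m_x$ and $m_{x+v}$ are bounded below by $m_0>0$, then*
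$$|H_{\infty,ij}(x+v)-H_{\infty,ij}(x)|\le\frac C{m_0}\Big(1\{i=j\}+\frac1n\Big)\Big(|v_i|+|v_j|+\frac{\|v\|_1}n\Big).$$

For $F:\mathbb R^n\to\mathbb R$, put $\omega_iF(x,T)=\sup_{|z|\le T}|F(x+ze_i)-F(x)|$.

**Lemma 2.** *Let the $\epsilon_i$ be independent with $Ee^{\epsilon_i^2}\le2$. Suppose that $F$ is $K$-Lipschitz, $K\ge1$, and*
$$\sum_i\omega_iF(x,T)^2\le e^{K(1+T)}\quad\text{for all }x\in\mathbb R^n,\ T>0.\tag{4}$$
*Then $\|F(\epsilon)-EF(\epsilon)\|_{\rm sG}$ is bounded by a constant depending only on $K$.*

Some hypothesis like (4) is needed. Without it, the conclusion fails even for convex Lipschitz functions (Huang and Tikhomirov, 2021).

**Lemma 3.** *Assume Conditions 1 and 2 with $\sigma=1$, and let $\phi(x)=\min\{\|x-v\|_1:v\in V+\mathbb R\mathbf 1\}$. There is $c_1=c_1(c_0)>0$ such that $\Pr\{\phi(\epsilon)<4c_1n\}\le2e^{-cn}$.*

We also use the sub-Gaussian bounded differences inequality (Kontorovich, 2014). If $F$ is $K_i$-Lipschitz in coordinate $i$, then
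$$\|F(\epsilon)-EF(\epsilon)\|_{\rm sG}\le C\sigma\Big(\sum_iK_i^2\Big)^{1/2}.\tag{5}$$

**Proof of Theorem 1.** By homogeneity, take $\sigma=1$. Define
$$f_L(x)=\arg\min_{v\in V}R_L(x-v),\qquad g_L(x)=\Psi_L(x-f_L(x)).$$
Then $Pg_L=0$, $D(\hat\vartheta-\vartheta^0)=f_L(\epsilon)$ and $\Psi_L(Y-D\hat\vartheta)=g_L(\epsilon)$. Since $\|D(D^TD)^{-1}v_m\|\le(c_0n)^{-1/2}$, it suffices to bound $\|f_L(\epsilon)\|$, $a^Tf_L(\epsilon)$ and $a^Tg_L(\epsilon)$ for unit vectors $a$.

*Step 1: the Euclidean bound.* Lemma 1(a) and $Pg_L=0$ give
$$\|f_L(x)-v\|\le4\|P\Psi_L(x-v)\|\qquad(v\in V).\tag{6}$$
Taking $v=f_L(x')$ shows that $f_L$ is 4-Lipschitz, that $g_L$ is 5-Lipschitz, and that
$$\|f_L(x+ze_i)-f_L(x)\|\le C|z|\sqrt{h_i}.\tag{7}$$

We have $E\Psi_L(\epsilon)=0$. Under (S) this follows from oddness. Under (I) the entries are exchangeable and sum to zero. Applying (5) with $K_i=|a_i|+C/\sqrt n$ gives
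$$\|a^T\Psi_L(\epsilon)\|_{\rm sG}\le C.\tag{8}$$
A $1/2$-net of the unit sphere of $V$, of size at most $5^d$, and (6) with $v=0$ now give $\|f_L(\epsilon)\|\le C\sqrt{d+t}$ with the required probability. This proves (2).

In Steps 2–4 we take $L=\infty$ and drop the subscript.

*Step 2: changing one observation.* Suppose that $\phi(x)\ge2c_1n$ and $T\le c_1n$. Choose any $\xi_1,\dots,\xi_n\in[-T,T]$ and put $\Xi=\operatorname{diag}(\xi)$. For $z\in[0,1]$, let $\Delta(z)$ be the matrix with columns
$$\Delta_i(z)=z\xi_ie_i-f(x+z\xi_ie_i)+f(x).$$
Thus column $i$ is the change in the residual vector when only observation $i$ moves.

Every residual vector involved has $\phi\ge c_1n$, so Lemma 1(c) applies with $m_0=c_1$. By the implicit function theorem, $\Delta$ is continuously differentiable. The columns of $\Delta$ and of its derivative $\dot\Delta$ have norm at most $5T$.

Put $H_0=H(x-f(x))$, and let $\Gamma$ have columns
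$$\Gamma_i=\{H(x-f(x)+\Delta_i)-H_0\}\dot\Delta_i .$$
Differentiating $Pg=0$ along each path gives $P(H_0\dot\Delta+\Gamma)=0$. Equivalently, $PH_0(\Xi-\dot\Delta)=P(H_0\Xi+\Gamma)$. The columns of $\Xi-\dot\Delta$ lie in $V$, so
$$\|\dot\Delta\|\le5T+4\|\Gamma\|.\tag{9}$$

By Lemma 1(c), a displacement $v$ changes $H$ by a diagonal matrix with entries of size at most $C|v_m|$, plus a matrix of norm at most $C\|v\|/\sqrt n$. (Bound the off-diagonal part in Frobenius norm.) Therefore
$$\Gamma=\Theta\odot\dot\Delta+\Gamma',\qquad|\Theta_{mi}|\le C|\Delta_{mi}|,$$
where each column of $\Gamma'$ has norm at most $CT^2/\sqrt n$. In particular, $\|\Gamma'\|\le CT^2$.

Every row of $\Delta$ has norm at most $\|\Delta\|$. For unit vectors $u,v$, the Cauchy–Schwarz argument behind Schur's product inequality gives
$$|u^T(\Theta\odot\dot\Delta)v|\le\Big(\sum_{m,i}u_m^2\Theta_{mi}^2\Big)^{1/2}\Big(\sum_{m,i}v_i^2\dot\Delta_{mi}^2\Big)^{1/2}\le CT\|\Delta\|.$$
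Together with (9), this yields the linear inequality
$$\|\dot\Delta\|\le C(T+T^2)+CT\|\Delta\|,\qquad\Delta(0)=0 .$$
By Gronwall's lemma, $\Delta$, $\dot\Delta$ and $\Gamma$ all have norm at most $e^{C(1+T)}$.

The increments of $f$ along the $n$ paths are the columns of $\Xi-\Delta(1)$. Those of $g$ are the columns of $\int_0^1(H_0\dot\Delta+\Gamma)\,dz$. Let $F$ be $a^Tf$ or $a^Tg$, and choose each $\xi_i$ to attain $\omega_iF(x,T)$. We obtain
$$\sum_i\omega_iF(x,T)^2\le e^{C(1+T)}\quad\text{if }\phi(x)\ge2c_1n,\ T\le c_1n.\tag{10}$$

*Step 3: Gaussian tails.* Let $\chi=\min\{1,(\phi/(c_1n)-3)_+\}$. Let $F^*$ be $\chi$ times the truncation of $F$ to $[-10\sqrt n,10\sqrt n]$. Since $\phi$ is 1-Lipschitz in the $\ell_1$ norm, $F^*$ is $C$-Lipschitz and
$$\omega_iF^*\le\omega_iF+CT/\sqrt n.$$
We check (4) for $F^*$ in three cases.

- If $T\le c_1n$ and $\phi(x)\ge2c_1n$, use (10).
- If $T\le c_1n$ and $\phi(x)<2c_1n$, all increments vanish.
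- If $T>c_1n$, the sum is at most $CnT^2\le CT^3$.

Hence Lemma 2 applies to $F^*$.

We have $|F-F^*|\le|F|\le5\|\epsilon\|$. Also $F=F^*$ when $\phi(\epsilon)\ge4c_1n$ and $\|\epsilon\|\le2\sqrt n$. By Lemma 3 and $Ee^{\|\epsilon\|^2}\le2^n$,
$$\Pr(|F-F^*|>y)\le\min\{3e^{-cn},\,2^ne^{-y^2/25}\}\le3e^{-c'y^2}.$$
Consequently,
$$\|a^T\{f(\epsilon)-Ef(\epsilon)\}\|_{\rm sG}+\|a^T\{g(\epsilon)-Eg(\epsilon)\}\|_{\rm sG}\le C.\tag{11}$$

*Step 4: the means.* Under (S), both means vanish because $f$ and $g$ are odd. Under (I), we show that
$$\|Ef(\epsilon)\|+\|Eg(\epsilon)\|\le C\|h\|.\tag{12}$$
Put $\mu=Ef(\epsilon)$, $\delta=f(\epsilon)-\mu$, $x=\epsilon-\mu$ and $\bar h=(d+1)/n$. Since $\delta_i=(Pe_i)^T\delta$, (11) gives $\|\delta_i\|_{\rm sG}\le C\sqrt{h_i}$.

For every $z$ we have $\phi(x-z\delta)=\phi(\epsilon)$. On the event $\phi(\epsilon)\ge4c_1n$, Lemma 1 therefore gives
$$|g_i(\epsilon)-\Psi_i(x)+(H(x)\delta)_i|\le C(\delta_i^2+\|\delta\|^2/n).$$
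Off this event the left side is at most $2\|\delta\|$. By Lemma 3, its expectation is at most $C(h_i+\bar h)$.

Let $\nabla_k$ denote the change caused by resampling $\epsilon_k$. The Doob decomposition and Jensen's inequality give
$$|\operatorname{Cov}(F_1,F_2)|\le\sum_k\|\nabla_kF_1\|_{L^2}\|\nabla_kF_2\|_{L^2}.$$
By (7), $\|\nabla_k\delta_j\|_{L^2}\le C\sqrt{h_jh_k}$. By Lemma 1(c), Lemma 3 and $|H_{ij}|\le1$,
$$\|\nabla_kH_{ij}(x)\|_{L^2}\le C\big(1\{i=j\}+n^{-1}\big)\big(1\{k=i\}+1\{k=j\}+n^{-1}\big).$$
Summing over $k$ and $j$ gives $|E(H(x)\delta)_i|\le C(h_i+\bar h)$. Hence
$$\|Eg(\epsilon)-E\Psi(\epsilon-\mu)\|\le C\|h\|.$$

Because $E\Psi(\epsilon)=0$, we have $E\Psi(\epsilon-\mu)=-\bar H\mu$, where $\bar H$ is an average of matrices $H$. Now $\mu^TEg(\epsilon)=0$ and $\mu^T\bar H\mu\ge\|\mu\|^2/4$. Thus $\|\mu\|\le C\|h\|$, and (12) follows.

*Step 5: finite $L$.* Let $U=\Psi_L-\Psi_\infty$, so that $EU(\epsilon)=0$. By Lemma 1, $U$ is $C/L$-Lipschitz, and $PU$ is $C(\sqrt{h_i}/L+n^{-1/2})$-Lipschitz in coordinate $i$. The Efron–Stein inequality gives $E\|PU(\epsilon)\|^2\le C(1+d/L^2)$. By (5), the sub-Gaussian norm of $\|PU(\epsilon)\|$ is at most $C(1+\sqrt d/L)$.

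Evaluate all maps at $\epsilon$ and take $v=f_\infty$ in (6). Then
$$\|f_L-f_\infty\|\le4\|PU(\epsilon-f_\infty)\|\le4\|PU(\epsilon)\|+C\|f_\infty\|/L,$$
$$\|g_L-g_\infty-U(\epsilon)\|\le\|f_L-f_\infty\|+C\|f_\infty\|/L.$$
By Step 1, both right sides are at most $C(1+\sqrt d/L)\sqrt t$ with probability at least $1-e^{-t}/4$. These bounds and (12) hold for all directions at once. A union bound over the prescribed directions in (8) and (11) proves (3). ∎

We turn to selection. Let $\hat\theta$ take $\hat\alpha$ and $\hat\beta_{\mathcal A_1}$ from $\hat\vartheta$, with $\hat\gamma_{kj}=\hat\eta_{kj}/\hat\beta_j$ on $\mathcal A_2$ and all other coordinates zero. Put
$$\Lambda_1=\Lambda(p),\qquad\Lambda_2=\Lambda((q+1)s_1).$$

**Theorem 2.** *Assume Conditions 1 and 2, and let $1\le L\le\infty$. Suppose that $\lambda_1>\Lambda_1$, $\lambda_2>2\|\beta^0\|_\infty\Lambda_2$, and*
$$|\beta^0_j|>r\lambda_1+\Lambda_2\ \text{ on }\mathcal A_1,\qquad|\eta^0_{kj}|>2r\lambda_2|\beta^0_j|+\Lambda_2\ \text{ on }\mathcal A_2 .$$
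*With probability at least $1-2e^{-t}$, $\hat\theta$ is a strict local minimizer of $Q$, every G effect and interaction has its true sign, and (2) holds.*

**Proof.** Regard the loss term of $Q$ as a convex function of $(\alpha,\beta,\eta)$. Let $u_j$ and $u_{kj}$ be its derivatives in $\beta_j$ and $\eta_{kj}$ at the oracle estimator. The derivatives in the coordinates of $\vartheta$ vanish. Two applications of Theorem 1 show that, with probability at least $1-2e^{-t}$:

- $|u_j|\le\Lambda_1$ for every $j$;
- $|u_{kj}|\le\Lambda_2$ for $j\in\mathcal A_1$ and every $k$;
- each active $\beta_j$ and $\eta_{kj}$ is estimated to within $\Lambda_2$.

On this event the signs are correct. The active coordinates satisfy $r\lambda_1<|\hat\beta_j|\le2|\beta_j^0|$ and $|\hat\gamma_{kj}|>r\lambda_2$, so their penalties are locally constant. For $\theta$ near $\hat\theta$, convexity and $\rho(y;\lambda,r)\ge\lambda y-y^2/(2r)$ give
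$$Q(\theta)-Q(\hat\theta)\ge\sum_{j\notin\mathcal A_1}|\beta_j|\Big(\lambda_1-|u_j|-\frac{|\beta_j|}{2r}\Big)+\sum_{(k,j)\notin\mathcal A_2}|\gamma_{kj}|\Big(\lambda_2-|u_{kj}\beta_j|-\frac{|\gamma_{kj}|}{2r}\Big).$$
Every bracket is positive at $\hat\theta$, and hence nearby. For $j\notin\mathcal A_1$, this needs no bound on $u_{kj}$, because $\hat\beta_j=0$.

Thus $Q(\theta)>Q(\hat\theta)$ if any inactive coordinate is nonzero. Otherwise, $\theta\ne\hat\theta$ corresponds to some $\vartheta\ne\hat\vartheta$, and strict convexity in $\vartheta$ gives the same conclusion. ∎

We always have $\kappa\le C\sqrt d$. For fixed $q$ and bounded main effects, letting $t\to\infty$ slowly therefore recovers the rates of Lin, Huang and Ma, now uniformly in $L$.

The main gain occurs under (S) with $L\ge\sqrt d$, where $\kappa\le1$. Let $1\le q\le p$, let $r$ and $\|\beta^0\|_\infty$ be bounded, and take $t=\log(qs_1)\to\infty$. With tuning parameters of the smallest permitted order, the signal conditions become
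$$\min_{\mathcal A_1}|\beta_j^0|\gtrsim\sigma\sqrt{\frac{\log p}n},\qquad\min_{\mathcal A_2}|\eta^0_{kj}|\gtrsim\sigma\sqrt{\frac{\log(qs_1)}n}.\tag{13}$$
For example, take $s\asymp n^{0.9}$ and $p$ polynomial in $n$. The required signal falls from more than $n^{-0.05}$ to order $\sqrt{\log n/n}$. Under (I), with $L\ge\sqrt d$ and balanced leverages $h_i\lesssim d/n$, the earlier term $\sqrt{s/n}$ becomes $d/n$.

The orders in (13) are optimal when $s_1\le p/2$ and $|\mathcal A_2|\le qs_1/2$. This follows from the standard Fano argument (Wainwright, 2009). Take normal errors and add one effect of size $y$ in one of $N$ free positions. There are $N=p-s_1$ positions for a main effect and $N=qs_1-|\mathcal A_2|$ for an interaction. The pairwise Kullback–Leibler divergences are at most $Cny^2/\sigma^2$. If $N\ge16$ and $y\le c\sigma\sqrt{\log N/n}$, every selector errs with probability at least $1/2$ in one of these models.

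Some symmetric laws need no growth of $L$. If $\epsilon_i/\sigma$ are odd 1-Lipschitz functions of independent standard normal variables, Gaussian concentration applies directly to the odd Lipschitz maps $f_L$ and $g_L$. Both theorems then hold with $\kappa=0$ for every $L$. Under (I), however, neither term of $\kappa$ can be omitted.

**Theorem 3.** *Let $q=0$, $p=s+1$, $s\to\infty$ and $s/n\to0$. In each case below there are bounded i.i.d. errors and designs satisfying Conditions 1 and 2 such that, with probability tending to one, $\hat\theta$ is not a local minimizer of $Q$. The constants $\sigma$, $c_0$ and $c$ are absolute.*

*(a) $L\ge2$ is fixed and $\lambda_1\le cL^{-1}\sqrt{s/n}$. Here $\max_ih_i$ can be kept below any prescribed positive constant.*

*(b) $L=\infty$ and $\lambda_1\le c\|h\|/\sqrt n$, with $\|h\|\asymp\sqrt s$.*

**Proof.** Fix $k$ and take $s$ disjoint blocks of subjects, each with halves $I^+$ and $I^-$ of size $k$. Active gene $j$ equals $\pm\sqrt{n/(2k)}$ on the two halves of block $j$. The inactive gene, before centering, equals $\sqrt{n/(2ks)}$ on all blocks. All other entries are zero.

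Let $\psi$ be the function in (1) formed with the population expectiles. Its slopes lie in $[1/4,1]$, and $E\psi(\epsilon_1)=0$. For one block, define $z$ and $S_k$ by
$$\sum_{I^+}\psi(\epsilon_i-z)=\sum_{I^-}\psi(\epsilon_i+z),\qquad S_k=\sum_{I^+}\psi(\epsilon_i-z)+\sum_{I^-}\psi(\epsilon_i+z).$$

The oracle fit solves the same equation in each block, with $\psi$ replaced by its empirical version. The residuals are therefore bounded, and only $o(n)$ of them differ from the errors. Each empirical expectile converges in probability to its population value. By bounded convergence in (1), the empirical version of $\psi$ converges uniformly in probability. By the slope bounds, the block solutions also converge, uniformly over blocks.

The law of large numbers now shows that the derivative of the loss in the inactive coefficient is
$$-\sqrt{s/n}\,\big\{ES_k/\sqrt{2k}+o_p(1)\big\}.$$
At a local minimizer its absolute value is at most $\lambda_1$. It remains to bound $|ES_k|$ from below. We describe the error laws before centering, which does not change $S_k$.

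(a) Put masses $1/4,1/2,1/4$ at $-1,y_*,1$, where $y_*=(L-1)/(L+1)$. The expectile at level $L/(L+1)$ is $y_*$. Hence $\psi$ is linear near $\pm1$, and its slope jumps by $y_*/L$ at $y_*$. The slope bounds give
$$\frac{|T_k|}{2k}\le|z|\le\frac{2|T_k|}k,\qquad T_k=\sum_{I^+}\psi(\epsilon_i)-\sum_{I^-}\psi(\epsilon_i).$$
Thus $E(kz^2)\le C$. Since $\operatorname{Var}\psi(\epsilon_1)\ge1/32$, the central limit theorem gives $\liminf_kE(\sqrt k|z|)\ge c$. Counting the observations at each atom gives, as $k\to\infty$,
$$S_k-\sum_{I^+\cup I^-}\psi(\epsilon_i)=k|z|\Big\{\frac{y_*}{2L}+o_p(1)\Big\},$$
where the braces are bounded. Since $y_*\ge1/3$, we obtain $ES_k/\sqrt{2k}\ge c/L$ for all large $k$. Also $\max_ih_i=1/(2k)+1/n$.

(b) Take $k=1$, with masses $3/4$ and $1/4$ at $0$ and $1$. Then $\|h\|\asymp\sqrt s$ and $S_1=2\psi((\epsilon_1+\epsilon_2)/2)$. On $[0,1]$, the population version of $G_x$ is $G(y)=3y/(1+2y)$, and $\psi'=\{G^2+(1-G)^2\}/2$. Therefore
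$$ES_1=\frac38\Big(\int_0^{1/2}\psi'-\int_{1/2}^1\psi'\Big)=\frac9{64}\Big(1-4\log\frac43\Big)\ne0 .\qquad∎$$

Part (a) shows that the tuning order $\sqrt{s/n}$ of Lin, Huang and Ma cannot be lowered over all i.i.d. sub-Gaussian errors while $L\ge2$ stays fixed.

## 4 Algorithm

Taking $L=\infty$ is inexpensive. The function in (1) has derivative $\psi_x'=\{G_x^2+(1-G_x)^2\}/2$. Between consecutive order statistics, $G_x$ is a ratio of linear functions, so this derivative integrates in closed form. The identity $\sum_i\psi_x(x_i)=0$ fixes the constant. Hence $\Psi_\infty(x)$ costs one sort and $O(n)$ further operations.

To find the oracle estimator, we apply the multi-stage convex relaxation of T. Zhang (2013) to whole genes. Let $\mathbb X$ be the full centered design. Write $\zeta_j=(\beta_j,\eta_{1j},\dots,\eta_{qj})$ and $\zeta=(\alpha,\zeta_1,\dots,\zeta_p)$. The *enlarged model* contains $Z$ and all $q+1$ columns of each active gene. Let $\tilde\Lambda$ be the bound of Theorem 1 for that model. Given thresholds $\lambda$ and $\lambda'$, proceed as follows.

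1. Set $S=\emptyset$.
2. Minimize $n^{-1}R_L(Y-\mathbb X\zeta)+\lambda\sum_{j\notin S}\|\zeta_j\|$, and replace $S$ by $\{j:\|\zeta_j\|>12\lambda/c_0\}$. Perform this step $\lceil\log_2n\rceil+2$ times.
3. Refit without penalty, using $Z$, the main effects in $S$, and their interactions with $|\eta_{kj}|>\lambda'$.

**Theorem 4.** *Assume Conditions 1 and 2 for the enlarged model. Assume also that $\|\mathbb X\delta\|^2\ge c_0n\|\delta\|^2$ whenever $\sum_{j\notin J}\|\delta_j\|\le2\sum_{j\in J}\|\delta_j\|$ for some $J$ with $|J|\le2s_1$. Suppose that*
$$\lambda\ge2\sqrt{q+1}\,\tilde\Lambda((q+1)p),\qquad\lambda'\ge\tilde\Lambda((q+1)s_1),$$
$$\min_{\mathcal A_1}\|\zeta_j^0\|\ge25\lambda/c_0,\qquad\min_{\mathcal A_2}|\eta_{kj}^0|>2\lambda' .$$
*Then the algorithm returns $\hat\vartheta$ with probability at least $1-2e^{-t}$.*

**Proof.** Let $\tilde\zeta$ be the unpenalized fit of the enlarged model. The proof of Theorem 1 applies to any fixed model containing the truth. Hence, with the stated probability:

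- every inactive gene has gradient norm at most $\lambda/2$ at $\tilde\zeta$;
- $\|\tilde\zeta_j\|\ge24\lambda/c_0$ on $\mathcal A_1$;
- every $\tilde\eta_{kj}$ is within $\lambda'$ of its true value.

Consider a round that starts with $|S\triangle\mathcal A_1|\le s_1$, and write its solution as $\tilde\zeta+\delta$. Comparing objective values and using Lemma 1(a) gives
$$\frac{\|\mathbb X\delta\|^2}{8n}+\frac\lambda2\sum_{j\notin S\cup\mathcal A_1}\|\delta_j\|\le\lambda\sum_{j\in S\triangle\mathcal A_1}\|\delta_j\| .$$
The eigenvalue assumption applies with $J=S\cup\mathcal A_1$, so $\|\delta\|\le(8\lambda/c_0)|S\triangle\mathcal A_1|^{1/2}$.

Each gene misclassified after this round has $\|\delta_j\|\ge12\lambda/c_0$. Their number is therefore at most $\frac49|S\triangle\mathcal A_1|$. After $\lfloor\log_2s_1\rfloor+1$ rounds we have $S=\mathcal A_1$, and all later rounds return $\tilde\zeta$. Step 3 then keeps exactly $\mathcal A_2$. ∎

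For fixed $q$, symmetric errors and $L=\infty$, the required signals again have the orders (13).

## 5 Summary and discussion

With symmetric sub-Gaussian errors and sufficiently many levels, CER has the oracle property at the optimal signal strengths on every well-conditioned active design. The hierarchy reduces the logarithmic cost of an interaction from $\log(pq)$ to $\log(qs_1)$. Using many levels smooths the loss, and Theorem 3 shows that this smoothing is needed in general.

Like the result it improves, Theorem 2 concerns a local minimizer. Finding that minimizer by Theorem 4 uses an additional restricted eigenvalue condition, and the tuning parameters depend on the noise level. The examples in Theorem 3 have asymmetric errors. We do not know whether the term $\sqrt d/L$ can be removed for every symmetric sub-Gaussian law.

## 6 Appendix

### Proof of Lemma 1

Let $w_{\tau i}=|\tau-1\{x_i<b_\tau(x)\}|$. Define
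$$W_L=\int\operatorname{diag}(w_\tau)\,\pi_L(d\tau),\qquad B_L=\int\frac{w_\tau w_\tau^T}{\mathbf 1^Tw_\tau}\,\pi_L(d\tau).$$

(a) Since $b_\tau=w_\tau^Tx/\mathbf 1^Tw_\tau$, the gradient at level $\tau$ is $H^\tau x$, where $H^\tau=\operatorname{diag}(w_\tau)-w_\tau w_\tau^T/\mathbf 1^Tw_\tau$. This gradient is continuous, and $H^\tau$ is constant on each of finitely many convex sets that partition $\mathbb R^n$. This proves the integral formula. The quadratic form bounds follow from
$$v^TH^\tau v=\min_y\sum_iw_{\tau i}(v_i-y)^2\tag{14}$$
and $\int\min(\tau,1-\tau)\,\pi_L(d\tau)\ge1/4$. As $\|w_\tau\|^2\le\mathbf 1^Tw_\tau$, we also have
$$\|B_Le_i\|\le\int\{n\min(\tau,1-\tau)\}^{-1/2}\pi_L(d\tau)\le C/\sqrt n .$$

(b) The expectile $b_\tau$ is nondecreasing in $\tau$. Hence $w_{\tau i}/\max(\tau,1-\tau)\in[0,1]$ is nondecreasing on $(0,1/2]$ and nonincreasing on $[1/2,1)$. By (14), the same holds for $v^TH^\tau v/\max(\tau,1-\tau)$ when $\|v\|=1$. Thus $w_{\tau i}$ and $v^TH^\tau v$ have total variation at most $C$ in $\tau$. The distribution functions of $\pi_L$ and $\pi_\infty$ differ by at most $1/(L+1)$, so integration by parts gives (b).

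(c) Put $w_i(y)=|G_x(y)-1\{x_i<y\}|$, which vanishes outside the range of the data. Differentiation gives $G_x'(y)=\sum_iw_i(y)/\{nm_x(y)\}\le1/m_0$ almost everywhere. Substituting $\tau=G_x(y)$, we find
$$W_{\infty,ii}=\tfrac12\{G_x(x_i)^2+(1-G_x(x_i))^2\},\qquad B_{\infty,ij}=\frac1n\int_{\mathbb R}\frac{w_i(y)w_j(y)}{m_x(y)}\,dy .$$
With $\bar v=\|v\|_1/n$, we have $|m_{x+v}-m_x|\le\bar v$ and $|G_{x+v}-G_x|\le2\bar v/m_{x+v}$. Hence $W_{\infty,ii}$ changes by at most $(|v_i|+2\bar v)/m_0$.

Let $I_i$ be the interval between $x_i$ and $x_i+v_i$. The integrand of $B_{\infty,ij}$ changes by at most
$$\frac{1_{I_i}+1_{I_j}}{m_0}+\frac{5\bar v}{m_xm_{x+v}} .$$
Since $m_x(y)\ge\max(m_0,|y-n^{-1}\sum_ix_i|)$, we have $\int m_x^{-2}\le4/m_0$, and likewise for $x+v$. Integrating and using Cauchy–Schwarz proves (c). ∎

### Proof of Lemma 2

We use the martingale method for Poisson functionals (see L. Wu, 2000), with one change: jumps that are too influential are rejected, and their effect is bounded by the Lipschitz property.

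Divide $F$ by $K$, so that it is 1-Lipschitz. We may assume that no $|\epsilon_i|$ has an atom. Indeed, replace $\epsilon_i$ by $(1-\varsigma)\epsilon_i+\varsigma U_i$, with independent $U_i$ uniform on $[-1/2,1/2]$, and let $\varsigma\downarrow0$ at the end.

*A Poisson representation.* Draw independent $\xi_i$ from the law of $\epsilon_i$ given $|\epsilon_i|\le2$. Independently, for each $i$, let points $z$ arrive during the time interval $[0,1]$ as a Poisson process with intensity
$$\nu_i(dz)=\frac{1\{|z|>2\}\Pr(\epsilon_i\in dz)}{\Pr(|\epsilon_i|\le|z|)}\le2\Pr(\epsilon_i\in dz).$$
Write $x\vee ze_i$ for the vector obtained from $x$ by replacing $x_i$ with $z$ if $|z|>|x_i|$. Start at $\xi$ and apply this update at each arrival, obtaining a Markov process $\xi(t)$. For $y\ge2$, we have $\nu_i(|z|>y)=-\log\Pr(|\epsilon_i|\le y)$. The largest point in absolute value therefore has law $\Pr(\epsilon_i\in dz)$ on $|z|>2$, and $\xi(1)$ has the law of $\epsilon$.

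Let $F_t(x)=E\{F(\xi(1))\mid\xi(t)=x\}$ and $\delta_i(t,x,z)=F_t(x\vee ze_i)-F_t(x)$. The backward equation is
$$\partial_tF_t(x)=-\sum_i\int\delta_i(t,x,z)\,\nu_i(dz).$$
The updates commute almost surely, and each moves one coordinate by at most $2|z|$. Thus
$$|\delta_i(t,x,z)|\le E\{\omega_iF(\xi(1),2|z|)\mid\xi(t)=x\}.$$
Split the range of $z$ into the sets $k-1<|z|\le k$. Jensen's inequality and (4) give, for all $t$ and $x$,
$$\sum_i\int\delta_i(t,x,z)^2e^{z^2/2}\nu_i(dz)\le\sum_{k\ge3}4e^{-(k-1)^2/2}e^{K(1+2k)}=:K'<\infty.\tag{15}$$

*Rejecting influential jumps.* Fix $\lambda>0$. Run a second process $\xi'(t)$ from $\xi$ with the same arrivals. It accepts an arrival $(t,i,z)$ exactly when $\lambda|\delta_i(t,\xi'(t-),z)|\le z^2/2$. Let $J_t$ be the sum of $z^2$ over arrivals rejected by time $t$.

If $\xi_i(1)\ne\xi_i'(1)$, then the largest point $z$ of coordinate $i$ was rejected, and the difference is at most $2|z|$. Hence $\|\xi(1)-\xi'(1)\|^2\le4J_1$, and
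$$\lambda F(\xi(1))\le\lambda F(\xi'(1))+J_1/2+2\lambda^2.\tag{16}$$

By the backward equation, the drift of $\mathcal M_t=\exp\{\lambda F_t(\xi'(t))+J_t/2\}$ is $\mathcal M_t$ times
$$\sum_i\int_{\rm accepted}(e^{\lambda\delta_i}-1-\lambda\delta_i)\,d\nu_i+\sum_i\int_{\rm rejected}(e^{z^2/2}-1-\lambda\delta_i)\,d\nu_i .$$
Both integrands are at most $\lambda^2\delta_i^2e^{z^2/2}$. For the first, use Taylor's formula. For the second, use $\lambda|\delta_i|>z^2/2>2$. By (15), $e^{-K'\lambda^2t}\mathcal M_t$ is a nonnegative local supermartingale, and hence a supermartingale. With (16), this gives
$$E\{e^{\lambda F(\xi(1))}\mid\xi\}\le\exp\{\lambda F_0(\xi)+(K'+2)\lambda^2\}.$$
The same argument applies to $-F$. Thus $F(\xi(1))-F_0(\xi)$ is sub-Gaussian with a constant depending only on $K$.

*The starting point.* For $x\in[-2,2]^n$, changing $x_i$ within $[-2,2]$ changes $F_0(x)$ by at most $E\{\omega_iF(\xi(1),4)\mid\xi=x\}$. The squares of these bounds sum to at most $e^{5K}$.

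Theorem 6.7 of Boucheron, Lugosi and Massart (2013) states that a function $A$ of independent variables with $\sum_i(A-\inf_{x_i}A)^2\le v$ satisfies $\Pr(A-EA>y)\le e^{-y^2/(2v)}$. Applying it to $\pm F_0(\xi)$ completes the proof. ∎

### Proof of Lemma 3

By duality, $\phi(x)=\max_{y\in\mathcal K}y^Tx$, where $\mathcal K=[-1,1]^n\cap(V+\mathbb R\mathbf 1)^\perp$ has dimension $k\ge c_0n$. Every $k$-dimensional central section of $[-1,1]^n$ has volume at least $2^k$ (Vaaler, 1979). Among convex bodies of given volume, a ball has the smallest mean width (Urysohn's inequality). A ball of volume $2^k$ has radius at least $c\sqrt k$. Hence $E\phi(\mathsf g)\ge cn$ for a standard normal vector $\mathsf g$.

Let $\mathsf s$ be a vector of independent random signs. The function $y\mapsto E\phi(y\odot\mathsf s)$ is convex and even in each coordinate, so it is nondecreasing in each $|y_i|$. Truncating $\mathsf g$ at level $T$ therefore gives
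$$E\phi(\mathsf g)\le T\,E\phi(\mathsf s)+nE\big(|\mathsf g_1|1\{|\mathsf g_1|>T\}\big).$$
A large constant $T$ yields $E\phi(\mathsf s)\ge cn$.

Let $\epsilon'$ be an independent copy of $\epsilon$. Then $E|\epsilon_i-\epsilon_i'|\ge E|\epsilon_i|\ge c_0$. Symmetrization and Jensen's inequality give
$$2E\phi(\epsilon)\ge E\phi(\epsilon-\epsilon')\ge c_0E\phi(\mathsf s).$$
Thus $E\phi(\epsilon)\ge5c_1n$ for some $c_1>0$. Inequality (5) with $K_i=1$ proves the lemma. ∎
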